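# Two-layer neural networks on low-dimensional designs: Exact rates beyond the ambient dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known risk bounds for two-layer ReLU networks with weight decay over the variation class depend on the input dimension $d$, and they approach $n^{-1/2}$ as $d$ grows. We prove bounds, valid at every width, that depend on the geometry of the inputs. On sets of Minkowski dimension $k$, the rate is $n^{-(1+s)/(2+s)}$ with $s=2/k+1/d$. For inputs generated by a $C^\gamma$ map of $k$ latent variables, $s$ increases linearly in $\gamma$ and reaches the intrinsic value $3/k$ at $\gamma=3/2$. Except for a logarithmic gap on smooth curves, minimax lower bounds match these rates up to constants. On spheres, the exact rate contains an unavoidable logarithm. Finally, for any input distribution, if some estimator attains a rate $n^{-r}\log^b n$ with $1/2<r<1$, then so does a wide network tuned by validation.

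## 1. Introduction

Neural networks predict well from inputs with thousands of coordinates, even when they have more parameters than observations. Two explanations are commonly offered: regularization controls complexity regardless of network size, and real inputs occupy a small part of their ambient space. For two-layer networks and their natural target class, the first explanation has a detailed theory. This paper quantifies the second.

Consider the regression model
$$
y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where the $x_i$ are drawn from a distribution $\mu$ on the unit ball of $\mathbb R^d$. We fit the network
$$
g(x;\theta)=\sum_{j=1}^m a_j\,\sigma(v_j^Tx+b_j),\qquad \sigma(u)=\max(u,0), \tag{2}
$$
by least squares with weight decay. Treat $d$, the noise level and the variation norm of $f^*$ as constants. The main theorem of Wang and Lin (2021, Theorem 5) then bounds the prediction error by a multiple of
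$$
m^{-(d+3)/d}+\min\Bigl\{\frac{m\log n}{n},\sqrt{\frac{\log n}{n}}\Bigr\}. \tag{3}
$$
For $m\gtrsim n^{d/(2d+3)}$, Yang and Zhou (2024) improved this to $n^{-(d+3)/(2d+3)}\log n$. Their exponent is optimal for the worst $\mu$, but it is close to $1/2$ even for moderate $d$. Two questions remain:

- If the inputs lie on a $k$-dimensional set, can $d$ be replaced by $k$?
- Can an estimator that knows $\mu$ converge faster than a wide network with weight decay?

Our main result (Theorem 4) replaces (3), for every $m\ge1$, by
$$
m^{-1-s}\log^\beta(em)+n^{-\frac{1+s}{2+s}}(\log n)^{\frac{\beta}{2+s}}, \tag{4}
$$
with the following exponents.

| Input distribution | $s$ | $\beta$ |
|---|---|---|
| Support of Minkowski dimension $k\le d$ | $2/k+1/d$ | $0$ |
| $C^\gamma$ image of $k<d$ variables, $1<\gamma<3/2$ | $2\gamma/k+(3-2\gamma)/d$ | $0$ |
| $C^\gamma$ image of $k<d$ variables, $\gamma\ge3/2$ | $3/k$ | $1$ |

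The case $k=d$ covers every $\mu$, and (4) is then at most a multiple of (3) at every width. For $k<d$, the gain over the earlier bounds is polynomial in both $m$ and $n$. For example, with $d=100$ the rate of a wide network improves from $n^{-0.507}$ to about $n^{-0.668}$ on two-dimensional sets, and to about $n^{-0.714}$ on smooth surfaces.

The second term of (4) is the minimax rate in each row, including the logarithm, provided $k\ge2$ in the last row (Theorem 5). Thus $k$ can replace $d$ in the exponent when $\gamma\ge3/2$, while for rougher designs no estimator escapes the ambient dimension. The second question has a negative answer for every $\mu$, on the scale of rates $n^{-r}\log^bn$ with $1/2<r<1$ (Theorem 6).

### 1.1. Related work

The approximation exponent in (3) comes from Matoušek (1996) and Bach (2017), with refinements by Siegel (2025). Siegel and Xu (2024) determined the entropy of the variation ball under Lebesgue measure, and Parhi and Nowak (2023) obtained the minimax exponent $(d+3)/(2d+3)$. The closest results for overparametrized networks are those of Yang and Zhou (2024) and of Li, Liu and Shi (2026), who allow sub-Gaussian noise and powers of ReLU. For $k=d$ our rate differs from theirs only by a logarithm; the contribution here is the dependence on $\mu$. Yang and Shi (2026) study a different geometric effect, that of the boundary on approximation under weighted coefficient constraints.

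Adaptation to intrinsic dimension is well known for deep networks and Hölder targets (Nakada and Imaizumi, 2020; Nagler and Langer, 2026). There the Minkowski dimension simply replaces $d$. The variation class behaves differently. To our knowledge, the mixed exponents in the table and the logarithm on spheres are new.

For finite dictionaries and fixed designs, van de Geer and Lederer (2013) used entropy to improve lasso bounds under correlation. Zhang (2013) constructed an estimator within a logarithm of the minimax risk over an $\ell_1$-ball for every design matrix. Theorem 6 is in the same spirit, and our treatment of the noise uses both the entropy and the projection ideas of those papers. Other borrowed techniques are credited where they appear.

### 1.2. Organization of the paper

Section 2 sets up the problem and gives an approximation bound. Section 3 defines the estimators and computes the entropy of the target class. Section 4 contains the upper and lower risk bounds, and Section 5 discusses them. All proofs are in the appendices.

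## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for the closed unit ball of $\mathbb R^d$, and $\mathbb S^d$ for the unit sphere of $\mathbb R^{d+1}$. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. The empirical measure $\mu_n$ has norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$. We assume $n\ge3$.

Positive constants $c,C$ may change between lines. They may depend on the parameters $d,M,\sigma_\varepsilon,k,\gamma,A,s,\beta,B$ introduced below, but not on $m,n,N,f^*$, or otherwise on $\mu$.

### 2.2. Neural networks and the target function class

For $w=(v,b)\in\mathbb R^{d+1}$, let $\phi_w(x)=\sigma(v^Tx+b)$. The parameters of (2) range over $\Theta_m=\mathbb R^{m(d+2)}$, and their scaled variation norm is $\nu(\theta)=\sum_j|a_j||w_j|$. The unit variation ball is the following set of functions on $\mathbb B^d$:
$$
\mathcal K=\Bigl\{\int_{\mathbb S^d}\phi_w\,d\alpha(w):\ |\alpha|(\mathbb S^d)\le1\Bigr\}.
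$$
It is the uniformly closed convex hull of $\{\pm\phi_w:w\in\mathbb S^d\}$, and its members are bounded by $\sqrt2$. Let $\|\cdot\|_{\mathcal V}$ be the norm with unit ball $\mathcal K$. Then $\|g(\cdot;\theta)\|_{\mathcal V}\le\nu(\theta)$.

The class $\mathcal G_M$ of Wang and Lin is contained in $3M\mathcal K$. Indeed, for $|v|=1$, their generator $\sigma(v^Tx+b)-\sigma(b)$ has norm at most $\sqrt2+1$ if $|b|\le1$. Otherwise it equals $0$ or $v^Tx$ on $\mathbb B^d$.

### 2.3. Assumptions

We work with model (1) under three conditions:

- **(C1)** $f^*\in M\mathcal K$ for a constant $M>0$.
- **(C2)** The $x_i$ are independent with a common law $\mu$ on $\mathbb B^d$.
- **(C3)** The $\varepsilon_i$ are independent $N(0,\sigma_\varepsilon^2)$ variables, independent of the inputs, with $\sigma_\varepsilon>0$.

Explicit rates will be given for the following classes of designs.

**Definition 1.**

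(a) For real $0<k\le d$, the class $\mathcal P_{k,1}(A)$ consists of all $\mu$ whose support can be covered by $A\delta^{-k}$ balls of radius $\delta$, for every $\delta\in(0,1]$.

(b) For an integer $1\le k<d$ and $\gamma>1$, the class $\mathcal P_{k,\gamma}(A)$ consists of the laws of $\Phi(z)$. Here $z$ has density at most $A$ on $[0,1]^k$, and $\Phi:[0,1]^k\to\mathbb B^d$ has Hölder norm $\|\Phi\|_{C^\gamma}\le A$.

Every $\mu$ belongs to $\mathcal P_{d,1}(3^d)$. A distribution with bounded density on a compact $k$-dimensional $C^\gamma$ submanifold satisfies (b) for some $A$. To see this, place finitely many charts on disjoint subcubes, multiply them by cutoffs, and support $z$ where the cutoffs equal one.

With $\bar\gamma=\min(\gamma,3/2)$, the exponents in the table are
$$
s=\frac{2\bar\gamma}{k}+\frac{3-2\bar\gamma}{d},\qquad \beta=I(\gamma\ge3/2). \tag{5}
$$

### 2.4. Approximation properties

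For any $s>0$ and $\beta\ge0$, define
$$
\psi(N)^2=N^{-1-s}\log^\beta(eN),\qquad \rho_n=n^{-\frac{1+s}{2+s}}(\log n)^{\frac\beta{2+s}} .
$$
For real $N,t\ge1$, direct calculation gives
$$
t^{-(1+s)/2}\psi(N)\le\psi(tN)\le Ct^{-1/2-s/4}\psi(N),\qquad \psi(n\rho_n)^2\asymp\rho_n. \tag{6}
$$
Let $e_N(\mu)$ be the least radius for which $2^N$ balls of $L_2(\mu)$, centered in $\mathcal K$, cover $\mathcal K$. The design enters our upper bounds only through the condition
$$
e_N(\mu)\le B\psi(N)\quad\text{for all }N\ge1. \tag{7}
$$

**Theorem 1.** *Suppose that (7) holds. For every $f\in M\mathcal K$ and $m\ge1$, some $\theta\in\Theta_m$ satisfies $\nu(\theta)\le M$ and $\|g(\cdot;\theta)-f\|_\mu\le C\psi(m)$.*

## 3. Methodology and the geometry of the design

### 3.1. Regularized estimation

As in Wang and Lin (2021), let $\hat g=g(\cdot;\hat\theta)$, where $\hat\theta$ is any measurable choice of
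$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta_m}\Bigl\{\frac1{2n}\sum_{i=1}^n\bigl(y_i-g(x_i;\theta)\bigr)^2+\lambda\nu(\theta)\Bigr\}. \tag{8}
$$
By their Proposition 1, the weight decay penalty $\lambda|\theta|^2/2$ produces the same fitted functions.

The best $\lambda$ depends on the unknown geometry, so we also define a *validated network* $\tilde g$. Solve (8) on the first $\lceil n/2\rceil$ observations for every $\lambda=2^j$, where $j$ is an integer with $|j|\le\log_2n$. Among the fits with $\nu(\hat\theta)\le\log n$, choose one with the least squared error on the remaining observations. If no fit qualifies, set $\tilde g=0$.

### 3.2. Cellwise linearization

Let $\mu\in\mathcal P_{k,\gamma}(A)$. When $\gamma=1$, take $z=x$ and let $\Phi$ be the identity. Fix $N\ge1$ and put $h=N^{-1/k}$. Partition the range of $z$ into at most $CN$ cells of diameter at most $Ch$. Let $\bar z$ denote a fixed representative of the cell containing $z$.

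For $w$ in $W=\{w:\|w\|_\infty=1\}$, write $p_w(z)=v^T\Phi(z)+b$ and decompose the neuron as
$$
\phi_w(\Phi(z))=p_w(z)\,I\{p_w(\bar z)>0\}+r_w(z). \tag{9}
$$
The first term is affine in $\Phi(z)$ on each cell. It therefore lies in a space of dimension at most $CN$ that does not depend on $w$. The residual $r_w$ equals $\sigma(-p_w)$ where $p_w(\bar z)>0$, and $\sigma(p_w)$ elsewhere.

Two estimates control the residuals. The first depends on the ambient dimension and the second on smoothness. Norms are taken under the law of $z$.

**Proposition 1.** *For all $\delta,\epsilon>0$, the family $\{\min(r_w,\delta):w\in W\}$ has an $\epsilon$-net in $L_2$ of size at most $C(1+\delta/\epsilon)^{2d}$.*

**Proposition 2.** *Let $t=1/(\bar\gamma-1)\in[2,\infty]$. Then $\sup_{w\in W}\|r_w\|_{L_t}\le Ch^{\bar\gamma}$.*

If $\gamma<3/2$, then $t>2$. The residuals can then be truncated at little cost in $L_2$, and Proposition 1 supplies the term $(3-2\gamma)/d$ in (5). This gain disappears at $\gamma=3/2$. The relation $\bar\gamma=1+1/t$ is the same threshold that governs the action of $f\mapsto|f|$ on Sobolev spaces (Bourdaud and Meyer, 1991).

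### 3.3. Entropy of the target class

**Theorem 2.** *Let $s,\beta$ be given by (5).*

(a) *Every $\mu\in\mathcal P_{k,\gamma}(A)$ satisfies (7), with $B$ depending only on $d,k,\gamma,A$.*

(b) *If $\gamma<3/2$ and $A$ is large enough in terms of $d,k,\gamma$, then for each $N$ some $\mu\in\mathcal P_{k,\gamma}(A)$ has $e_N(\mu)\ge c\psi(N)$.*

(c) *If $\gamma\ge3/2$ and $2\le k<d$, the uniform distribution on $\mathbb S^k\times\{0\}\subset\mathbb B^d$ has $e_N(\mu)\ge c\psi(N)$ for all $N$.*

The logarithm in (c) comes from the biases. Hyperplanes cut $\mathbb S^k$ in a family of subspheres with $k+1$ parameters. At resolution $h$, there are consequently many more weakly correlated neurons than the $h^{-k}$ available dimensions.

## 4. Main results

### 4.1. Nonasymptotic generalization bounds

The entropy condition yields a risk bound with no logarithmic loss and no clipping of the network.

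**Theorem 3.** *Assume (C1)–(C3) and (7). Let $m\ge1$ and $\Delta=\psi(m)^2+\rho_n$. There are constants $C_0,C$ such that, for every $\lambda\ge C_0\Delta$,*
$$
\|\hat g-f^*\|_\mu^2\le C\lambda\quad\text{and}\quad\nu(\hat\theta)\le C
$$
*with probability at least $1-Cn^{-8}$, and $\mathbb E\|\hat g-f^*\|_\mu^2\le C\lambda$. The validated network satisfies $\|\tilde g-f^*\|_\mu^2\le C\Delta$ with the same probability and in expectation.*

Combining Theorem 3 with Theorem 2(a) gives the main result.

**Theorem 4.** *Assume (C1)–(C3) and $\mu\in\mathcal P_{k,\gamma}(A)$, and let $s,\beta$ be given by (5). For every $m\ge1$, the estimator (8) with $\lambda=C_0\{\psi(m)^2+\rho_n\}$ satisfies*
$$
\|\hat g-f^*\|_\mu^2\le C\Bigl\{m^{-1-s}\log^\beta(em)+n^{-\frac{1+s}{2+s}}(\log n)^{\frac\beta{2+s}}\Bigr\}
$$
*with probability at least $1-Cn^{-8}$ and in expectation. The same holds for $\tilde g$, which uses no knowledge of $k,\gamma,A,M$ or $\sigma_\varepsilon$.*

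Taking $k=d$ and $\gamma=1$ recovers (3) for every $\mu$, because $n^{-(d+3)/(2d+3)}$ is bounded by both $n^{-1/2}$ and $m^{-(d+3)/d}+m/n$. In general, the rate $\rho_n$ holds at all widths $m\ge(n\log^\beta n)^{1/(2+s)}$. A low-dimensional design therefore lowers both the error and the width needed to reach it.

### 4.2. Minimax lower bounds

Define
$$
R_n(\mu)=\inf_{\hat f}\sup_{f^*\in M\mathcal K}\mathbb E\|\hat f-f^*\|_\mu^2,
$$
where the estimator $\hat f$ may depend on $\mu$, $M$ and $\sigma_\varepsilon$.

**Theorem 5.** *Suppose that $\gamma<3/2$ or $k\ge2$. Let $A$ be large enough, and let $s,\beta$ be given by (5). Then*
$$
\sup_{\mu\in\mathcal P_{k,\gamma}(A)}R_n(\mu)\ge c\rho_n,
$$
*and*
$$
\sup_{\mu\in\mathcal P_{k,\gamma}(A)}\ \sup_{f^*\in M\mathcal K}\ \inf_{\theta\in\Theta_m}\|g(\cdot;\theta)-f^*\|_\mu\ge c\,\psi\bigl(m\log^2(em)\bigr).
$$
*For $\gamma\ge3/2$, both bounds hold with $\mu$ uniform on $\mathbb S^k\times\{0\}$.*

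Thus the sample size term of Theorem 4 is optimal up to a constant, and the width term is optimal up to logarithms. In particular, for uniform inputs on $\mathbb S^{d-1}$ with $d\ge3$,
$$
R_n(\mu)\asymp n^{-\frac{d+2}{2d+1}}(\log n)^{\frac{d-1}{2d+1}},
$$
and weight decay attains this rate.

### 4.3. Optimality for an arbitrary design

The last result makes no geometric assumption.

**Theorem 6.** *Let $\mu$ be any distribution on $\mathbb B^d$, and let $1/2<r<1$ and $b\ge0$. If $R_n(\mu)=O(n^{-r}\log^bn)$, then the validated network satisfies*
$$
\sup_{f^*\in M\mathcal K}\mathbb E\|\tilde g-f^*\|_\mu^2=O(n^{-r}\log^bn),
$$
*uniformly over widths $m\ge n^{1-r}\log^bn$.*

## 5. Discussion

For the variation class, the dimension of the support does not determine the rate. Its smoothness matters up to order $3/2$, and below that order the ambient dimension remains in the exponent. A single procedure, a wide network with validated weight decay, adapts to all of these features.

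Some gaps remain. For curves with $\gamma\ge3/2$, we have not determined whether the logarithm is needed. The width lower bound is sharp only up to logarithms. For $\gamma<3/2$, the least favorable design depends on $n$ and need not be an embedded manifold. Our constants depend on $d$, and the results concern global minimizers of (8) rather than a particular training algorithm.

## Appendix A: Auxiliary lemmas and proof of Theorem 1

The first lemma is a volume argument from the analysis of greedy algorithms (Li and Siegel, 2024).

**Lemma 1.** *For any distribution $Q$ on $\mathbb B^d$ and any $N\ge1$, there is a subspace $V\subset L_2(Q)$ with $\dim V<N$ and $\sup_{w\in\mathbb S^d}\operatorname{dist}(\phi_w,V)\le C\sqrt N\,e_N(Q)$.*

*Proof.* Choose $N$ neurons successively, each as far as possible from the span of its predecessors. These distances are nonincreasing. Let $\omega$ be the last one, and let $V$ be the span of the first $N-1$ neurons.

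If $\omega>0$, the absolutely convex hull of the $N$ neurons has $N$-dimensional volume at least $(2\omega)^N/N!$. It is covered within its span by $2^N$ balls, each of volume at most $(Ce_N(Q)/\sqrt N)^N$. Comparing the volumes bounds $\omega$ as claimed. ∎

**Lemma 2.** *Let $\zeta$ be a standard Gaussian vector in a Euclidean space, let $\mathcal U$ be a subset, and put $N_j=2^jN$. Suppose that maps $\pi_j$ on $\mathcal U$ take at most $2^{N_j}$ values and satisfy $|f-\pi_jf|\le\epsilon_j$. With probability at least $1-Ce^{-N}$, for all $f\in\mathcal U$ and $J\ge0$,*
$$
|\langle\zeta,\pi_Jf\rangle|\le C\sqrt N\,|f|+C\sum_{j=0}^J\sqrt{N_j}\,\epsilon_j.
$$

*Proof.* Write $\pi_Jf=\pi_0f+\sum_{j=1}^J(\pi_jf-\pi_{j-1}f)$. The term with index $j\ge0$ takes at most $4^{N_j}$ values $u$. All of them satisfy $|\langle\zeta,u\rangle|\le3\sqrt{N_j}|u|$ outside an event of probability $2e^{-N_j}$. Sum over $j$, using $|\pi_0f|\le|f|+\epsilon_0$ and $|\pi_jf-\pi_{j-1}f|\le\epsilon_j+\epsilon_{j-1}$. ∎

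The next lemma follows the method of Rudelson and Vershynin (2008).

**Lemma 3.** *Assume (C2) and let $\eta=n^{-1/2}\log^2n$. With probability at least $1-n^{-8}$, every $f$ with $\|f\|_{\mathcal V}<\infty$ satisfies*
$$
\|f\|_n\le2\|f\|_\mu+C\eta\|f\|_{\mathcal V},\qquad \|f\|_\mu\le2\|f\|_n+C\eta\|f\|_{\mathcal V}.
$$

*Proof.* Fix the inputs and $u\in[n^{-1/2},3]$. By Hoeffding's inequality and a union bound, each $f\in\mathcal K$ is within $u/4$, at all $n$ inputs, of an average of $\lceil Cu^{-2}\log n\rceil$ signed neurons. Round their weights to a $(u/8)$-net of $\mathbb S^d$. It follows that every subset of $\mathcal K$ has a $u$-net of log-cardinality at most $Cu^{-2}\log^2n$ in the maximum norm on the sample.

Let
$$
Z=\sup\bigl\{\bigl|\|f\|_n^2-\|f\|_\mu^2\bigr|:f\in\mathcal K,\ \|f\|_\mu\le r\bigr\}.
$$
Any two functions in this set satisfy
$$
\|f_1^2-f_2^2\|_n\le2\sqrt{r^2+Z}\,\max_i|f_1(x_i)-f_2(x_i)|.
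$$
Symmetrization and Dudley's integral, truncated at $u=n^{-1/2}$, give $\mathbb EZ\le C\eta\sqrt{r^2+\mathbb EZ}$. Hence $\mathbb EZ\le C(\eta r+\eta^2)$.

Since $f^2\le2$ and $\operatorname{Var}(f^2)\le2r^2$, Talagrand's inequality (Bousquet, 2002) gives
$$
Z\le2\mathbb EZ+C\bigl(r\sqrt{\log n/n}+\log n/n\bigr)
$$
with probability at least $1-n^{-8}$. If $r$ is a large multiple of $\eta$, the right side is at most $r^2/2$. Applying this bound to $f/\max(\|f\|_{\mathcal V},\|f\|_\mu/r)$ yields
$$
\bigl|\|f\|_n^2-\|f\|_\mu^2\bigr|\le\tfrac12\max\bigl(r^2\|f\|_{\mathcal V}^2,\|f\|_\mu^2\bigr),
$$
which implies both claims. ∎

**Proof of Theorem 1.** We round the coefficients while preserving a projection, in the spirit of Makovoz (1996) and of iterated rounding (Bansal, 2019). By scaling, take $M=1$. The zero network handles $m<3$, so let $N=\lfloor m/3\rfloor\ge1$.

Up to an arbitrarily small error, $f=\sum_j\alpha_jf_j$ is a finite convex combination of signed neurons. By repeating terms, we may assume $\alpha_j\le1/N$. Let $P$ be the projection onto the subspace of Lemma 1 for $Q=\mu$. Then $u_j=f_j-Pf_j$ has norm at most $\omega:=C\sqrt N\psi(N)$.

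Minimize
$$
\Psi(a)=\Bigl\|\sum_j(a_j-\alpha_j)u_j\Bigr\|_\mu^2+3\omega^2\sum_ja_j(1/N-a_j)
$$
subject to $0\le a_j\le1/N$, $\sum_ja_j=1$ and $\sum_j(a_j-\alpha_j)Pf_j=0$. There are at most $N$ equality constraints.

Suppose that a minimizer has $\ell\ge2N$ coordinates in $(0,1/N)$. The directions supported on these coordinates that preserve the equalities form a space of dimension at least $\ell/2$. The Gram matrix of the corresponding $u_j$ has trace at most $\ell\omega^2$. Some unit direction $\xi$ in that space therefore has $\|\sum_j\xi_ju_j\|_\mu^2\le2\omega^2$. Along $\xi$ the function $\Psi$ is strictly concave, which contradicts minimality.

At most $N$ coordinates equal $1/N$, so the minimizer has at most $3N\le m$ nonzero coordinates. The resulting network has $\nu(\theta)=1$, and its squared error is at most
$$
\Psi(a)\le\Psi(\alpha)\le3\omega^2/N\le C\psi(m)^2.\qquad∎
$$

## Appendix B: Proofs for Section 3

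We use Haussler's (1995) packing theorem. Under any probability measure, a family of sets of VC dimension at most $D$, with pairwise symmetric differences of measure at least $\alpha\in(0,1]$, has at most $e(D+1)(2e/\alpha)^D$ members. The same bound holds for $[0,1]$-valued functions of pseudodimension at most $D$ that are $\alpha$-separated in $L_1$. Packing bounds of this kind also underlie Matoušek (1996) and Siegel (2025).

**Proof of Proposition 1.** It suffices to treat one of the $2(d+1)$ facets of $W$, on which $w$ has $d$ free coordinates. Let $S_w$ be the set of affine functions on $\mathbb R^d$ that are positive at $w$. The family $\{S_w\}$ has VC dimension at most $d$: any $d+1$ affine functions satisfy a nontrivial affine relation, which excludes one sign pattern.

Draw $z$ from its law and, independently, $u$ uniformly from $(0,\delta)$. Whether $r_w(z)>u$ is determined by which of the three quantities
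$$
p_w(\bar z),\qquad p_w(z)-u,\qquad -p_w(z)-u
$$
are positive. Each is an affine function of $w$. Let $\Pi$ be the law of one of the three, chosen uniformly at random. Then
$$
\begin{aligned}
\|\min(r_w,\delta)-\min(r_{w'},\delta)\|_{L_2}^2
&\le\delta^2\,\mathbb P\bigl(I\{r_w(z)>u\}\ne I\{r_{w'}(z)>u\}\bigr)\\
&\le3\delta^2\,\Pi(S_w\triangle S_{w'}).
\end{aligned}
$$
Take a maximal packing of the sets $S_w$ with $\alpha=\min\{1,\epsilon^2/(3\delta^2)\}$ and apply Haussler's theorem. ∎

**Proof of Proposition 2.** Drop the subscript $w$. Wherever $r(z)>0$,
$$
r(z)=|p(z)|\le|p(z)-p(\bar z)|. \tag{10}
$$
This proves the case $\gamma=1$.

For $\gamma>1$, put $u(z)=|\nabla p(z)|$. There is a constant $L$ such that $u\le L$ and $|\nabla p(z)-\nabla p(z')|\le L|z-z'|^{1/t}$. The right side of (10) is thus at most $Ch(u(z)+h^{1/t})$. Where $u\le h^{1/t}$, this gives $r^t\le Ch^{t+1}$. On the remaining set $E$,
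$$
r\le Chu\,I\{|p|\le Chu\}. \tag{11}
$$

Center a ball of radius $\frac15(u(z)/(2L))^t$ at each $z\in E$. By the Vitali covering lemma, there are disjoint balls among these whose fivefold dilates cover $E$. Denote their centers by $z_i$ and their radii by $\varrho_i$. Disjointness gives $\sum_i\varrho_i^k\le C$.

The intersection of the $i$th dilate with the cube is convex, and on it $|\nabla p-\nabla p(z_i)|\le u(z_i)/2$. Hence $u\le2u(z_i)$ there, and the derivative of $p$ in the direction of $\nabla p(z_i)$ is at least $u(z_i)/2$. Within this intersection, each line in that direction meets $\{|p|\le Chu\}$ in length at most $Ch$.

By (11) and Fubini's theorem, the $i$th dilate contributes at most
$$
C\bigl(hu(z_i)\bigr)^t\,h\,\varrho_i^{k-1}\le Ch^{t+1}\varrho_i^k
$$
to $\int_Er^t\,dz$. Summing and using the bound on the density gives $\mathbb Er^t\le Ch^{t+1}=Ch^{\bar\gamma t}$. ∎

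**Proof of Theorem 2(a).** Identify $f$ with $f\circ\Phi$. The set $\mathcal K$ lies in the closed absolutely convex hull of $\{\phi_w:w\in W\}$.

We use Maurey's lemma (Pisier, 1981). The absolutely convex hull of $L$ vectors of norm at most $a$ in a Hilbert space has an $(a/\sqrt\ell)$-net of size at most $(e+2eL/\ell)^\ell$, for every integer $\ell\ge1$. Its use across scales below is a standard approach to entropy bounds of the type proved by Ball and Pajor (1990).

Let $N=2^J$ and $\omega=N^{-s/2}$. We first show that

> $(*)$ $\mathcal K$ lies within distance $C\psi(N)$ of a union of at most $e^{CN}$ translates of a subspace of dimension at most $CN$.

*Case $\gamma<3/2$.* For $0<\tau\le1$, set $\delta=Ch^\gamma\tau^{-2/(t-2)}$, read as $\delta=Ch$ when $t=\infty$. Proposition 2 gives
$$
\|r_w-\min(r_w,\delta)\|_{L_2}^2\le\delta^{2-t}\,\mathbb Er_w^t\le Ch^{2\gamma}\tau^2,
$$
and the left side is zero when $t=\infty$. Apply Proposition 1 with $\epsilon=h^\gamma\tau$. Since $(t-2)/t=3-2\gamma$, the residuals have a $Ch^\gamma\tau$-net of size at most $C\tau^{-q}$, where $q=2d/(3-2\gamma)$.

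Take $\tau=2^{-j}N^{-1/q}$ and note that $h^\gamma N^{-1/q}=\omega$. For $0\le j\le J$, we obtain nets $T_j\subset\{r_w\}$ of radius $C2^{-j}\omega$ and size at most $CN2^{qj}$.

Link each point of $T_j$ to a nearest point of $T_{j-1}$, and let $D_j$ be the set of resulting differences. It has at most $CN2^{qj}$ elements, each of norm at most $C2^{-j}\omega$. Let $V$ be spanned by $T_0$ and the cellwise affine functions in (9). Then $\dim V\le CN$, and $\mathcal K$ lies within $C\omega/N$ of
$$
V+\sum_{j=1}^J\operatorname{conv}(\pm D_j).
$$
Apply Maurey's lemma to $D_j$ with $\ell=2^{-j}N$. The total error is at most $C\sum_j2^{-j/2}\omega/\sqrt N\le C\psi(N)$. The total log-cardinality is at most $C\sum_jj2^{-j}N\le CN$. This proves $(*)$.

*Case $\gamma\ge3/2$.* Proposition 2 gives $\|r_w\|_{L_2}\le C\omega$. The residuals are uniformly bounded, so Proposition 1 provides an $(\omega/N)$-net of size at most $CN^C$. Maurey's lemma with $\ell=\lceil N/\log(eN)\rceil$ gives error $C\omega\sqrt{\log(eN)/N}=C\psi(N)$ and log-cardinality at most $CN$. Together with (9), this proves $(*)$.

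*Conclusion.* Let $H(\epsilon)$ be the logarithm of the $\epsilon$-covering number of $\mathcal K$. Put $\epsilon_N=C_1\psi(N)$ with $C_1$ large, so that $H(\epsilon_1)=0$. By (6), $\epsilon_{N/2}\le C\epsilon_N$.

Consider the part of $\mathcal K$ in a ball of radius $\epsilon_{N/2}$. By $(*)$ and the volume bound in each translate, it can be covered by $e^{CN}$ balls of radius $\epsilon_N$. Therefore $H(\epsilon_N)\le H(\epsilon_{N/2})+CN$. Summing gives $H(\epsilon_N)\le CN$, and (7) follows from (6). ∎

**Proof of Theorem 2(b).** Put $q=\lceil N^{1/d}\rceil$ and $\kappa=1/(2\sqrt d)$. We construct a design supported in $D\mathbb B^d$, where $D\le1$ and $D\asymp q^{-\gamma(d/k-1)}$. It will give mass at least $cq^{-d}$ to each of the sets
$$
Q_\xi=\{x:\|qx/(\kappa D)-\xi\|_\infty\le1/4\},\qquad\xi\in\{0,\dots,q-1\}^d.
$$

*Design for $\gamma=1$.* Take $D=q^{1-d/k}$ and let $\mu$ be uniform on the centers of the $Q_\xi$. If $\delta\le D/q=q^{-d/k}$, the support has $q^d\le\delta^{-k}$ points. If $D/q<\delta\le1$, it is covered by $C\{1+(D/\delta)^d\}$ balls of radius $\delta$, and
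$$
(D/\delta)^d\le\delta^{-k}D^kq^{d-k}=\delta^{-k}.
$$
Thus $\mu\in\mathcal P_{k,1}(A)$.

*Design for $1<\gamma<3/2$.* Take $L=\lceil q^{d/k-1}\rceil$ and $D=L^{-\gamma}$. Divide $[0,1]^k$ into $L^k\ge q^{d-k}$ equal cubes, and assign a different cube to each $\xi'\in\{0,\dots,q-1\}^{d-k}$. In affine coordinates $u\in[-1,2]^k$ on that cube, set
$$
\Phi=\kappa D\,\chi(u)\,(u,\xi'/q).
$$
Here $0\le\chi\le1$ is a fixed smooth cutoff, equal to one on $[0,1]^k$ and supported in $(-1,2)^k$. Set $\Phi=0$ on the other cubes, and let $z$ be uniform. Then $|\Phi|\le D$ and $\|\Phi\|_{C^\gamma}\le CDL^\gamma=C$. Also $\mu(Q_\xi)\ge(12qL)^{-k}\ge cq^{-d}$.

*Entropy bound.* Fix a smooth function $\chi_0$ supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. For $a\in\mathbb R^{q^d}$, let
$$
F_a(x)=\sum_\xi a_\xi\,\chi_0(qx/\kappa-\xi).
$$
The terms have disjoint supports, so $\|F_a\|_{H^j(\mathbb R^d)}\le Cq^{j-d/2}|a|$ for fixed integers $j$. By interpolation this also holds for $j=(d+3)/2$. Mao, Siegel and Xu (2024, Theorem 1) prove that $\|F\|_{\mathcal V}\le C\|F\|_{H^{(d+3)/2}(\mathbb R^d)}$. Hence $\|F_a\|_{\mathcal V}\le Cq^{3/2}|a|$.

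Since $\phi_{(v,b)}(x/D)=D^{-1}\phi_{(v,Db)}(x)$, the function $F_a(\cdot/D)$ agrees on $D\mathbb B^d$ with a function of variation norm at most $CD^{-1}q^{3/2}|a|$. Its $L_2(\mu)$-norm is at least $cq^{-d/2}|a|$.

It follows that $\mathcal K$ contains a ball of radius $cDq^{-(d+3)/2}\asymp\psi(N)$ in a subspace of $L_2(\mu)$ of dimension $q^d\ge N$. By comparison of volumes, $e_N(\mu)$ is at least half this radius. ∎

**Proof of Theorem 2(c).** By monotonicity, it suffices to treat large $N$. In this proof $h=(c_1/N)^{1/k}$, where the small constant $c_1$ is chosen in Step 4.

*Step 1: a family of neurons.* For $z\in[0,1]^k$, stereographic projection defines
$$
Uf(z)=(1+|z|^2)\,f\Bigl(\frac{2z}{1+|z|^2},\frac{|z|^2-1}{1+|z|^2},0\Bigr).
$$
The operator $U$ is bounded from $L_2(\mu)$ to $L_2([0,1]^k)$. The functions $2z_i$, $|z|^2-1$ and $|z|^2+1$ span all polynomials $r^2-|z-a|^2$. Thus, for bounded $a$ and $r$, the function $\sigma(r^2-|z-a|^2)$ is the image of a neuron with bounded weights.

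Identify the cube with the torus $\mathbb T^k$. For $\tau=(a,r)\in\mathbb T^k\times[1/8,1/4]$, let $b_\tau$ be the periodization of $\sigma(r^2-|z-a|^2)$. Only boundedly many translates contribute, so $b_\tau\in C\,U\mathcal K$.

Let $\partial_hf(z)=f(z+h\mathbf e_1)-f(z)$, where $\mathbf e_1$ is the first coordinate vector. Define
$$
T=h^{-3/2}\partial_h^{\,k+3},\qquad u_\tau=Tb_\tau,\qquad K(\tau,\tau')=\langle u_\tau,u_{\tau'}\rangle_{L_2(\mathbb T^k)} .
$$

*Step 2: correlations.* For small $h$, we claim that
$$
c\le K(\tau,\tau)\le C,\qquad \int_{\mathbb T^k}K(\tau,\tau')^2\,da'\le Ch^k, \tag{12}
$$
and
$$
|K(\tau,\tau')|\le Ch^{1/4}\quad\text{if }|r-r'|\ge h^{1/4}. \tag{13}
$$

The function $b_\tau$ is Lipschitz and piecewise quadratic. Hence $|u_\tau|\le Ch^{-1/2}$, and $u_\tau$ vanishes outside the periodized shell $\bigl||z-a|-r\bigr|\le(k+3)h$. This gives $K(\tau,\tau)\le C$.

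For the lower bound, consider the points with $r-h/4\le|z-a|\le r-h/8$ and $(z-a)_1\ge|z-a|/2$. They form a set of volume at least $ch$. At each of them, $b_\tau(z)\ge ch$ and $b_\tau(z+jh\mathbf e_1)=0$ for $1\le j\le k+3$. Thus $K(\tau,\tau)\ge c$.

The Fourier transform of $\sigma(r^2-|z|^2)$ is a constant times $(r/|\xi|)^{k/2+1}J_{k/2+1}(2\pi r|\xi|)$, which is $O(|\xi|^{-(k+3)/2})$ (Stein and Weiss, 1971, Chapter IV). The multiplier of $\partial_h^{\,k+3}$ has modulus at most
$$
C\min(1,h|\xi|)^{k+3}\le C(h|\xi|)^{(k+3)/2}.
$$
Every Fourier coefficient of $u_\tau$ is therefore bounded by $Ch^{k/2}$. By Parseval's identity,
$$
\int K(\tau,\tau')^2\,da'=\sum_\xi|\hat u_\tau(\xi)|^2|\hat u_{\tau'}(\xi)|^2\le Ch^k,
$$
which completes (12).

For (13), it suffices to consider two shells in $\mathbb R^k$, since boundedly many translates meet. If the shells intersect, their centers are at distance at least $|r-r'|-Ch\ge h^{1/4}/2$. Subtracting the squared distances to the centers confines the intersection to a slab of thickness $Ch^{3/4}$, perpendicular to the line of centers.

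In each hyperplane parallel to the slab, the section of one shell consists of points whose distance to that line lies in an interval of length $C\sqrt h$. As $k\ge2$, the section has $(k-1)$-volume at most $C\sqrt h$. The intersection thus has volume at most $Ch^{5/4}$, and (13) follows from $|u_\tau u_{\tau'}|\le C/h$.

The family $\{u_\tau\}$ is compact in $L_2$. We may therefore compose $T$ with a Fourier truncation of sufficiently high order while preserving (12) and (13). From now on $\mathcal U=TU\mathcal K$ lies in a Euclidean space, and $u_\tau\in C\mathcal U$. For each $j$, the set $\mathcal U$ has a net of size $2^j$ and radius $Ch^{-3/2}e_j(\mu)$.

*Step 3: a random function.* We use normalized exponential weights, as in the second-moment theory of multiplicative chaos (Kahane, 1985). Let $\zeta$ be a standard Gaussian vector and let $\vartheta^2=c_0\log(1/h)$. With $\mathbb E_\tau$ denoting the uniform average, define
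$$
S_\tau=e^{-\vartheta^2K(\tau,\tau)/2}\sinh\bigl(\vartheta\langle\zeta,u_\tau\rangle\bigr),\qquad F=\mathbb E_\tau(S_\tau u_\tau).
$$
Gaussian integration gives
$$
\mathbb E|S_\tau|\le1,\qquad \mathbb E\{S_\tau\langle\zeta,u_\tau\rangle\}=\vartheta K(\tau,\tau),\qquad \mathbb E(S_\tau S_{\tau'})=\sinh\{\vartheta^2K(\tau,\tau')\}.
$$
In particular, $\mathbb E\langle\zeta,F\rangle\ge c\vartheta$. Next, split according to whether $|r-r'|\ge h^{1/4}$ and apply (12) and (13):
$$
\mathbb E|F|^2\le\vartheta^2\,\mathbb E_{\tau,\tau'}\bigl(K^2e^{\vartheta^2|K|}\bigr)\le C\vartheta^2h^k\bigl(1+h^{1/4-Cc_0}\bigr)\le C\vartheta^2h^k.
$$
The last inequality holds once $c_0$ is fixed small enough.

*Step 4: entropy.* We have $F\in C(\mathbb E_\tau|S_\tau|)\,\mathcal U$. Apply Lemma 2, let $J\to\infty$, and rescale. With probability at least $1-Ce^{-N}$,
$$
\langle\zeta,F\rangle\le C\sqrt N|F|+C(\mathbb E_\tau|S_\tau|)\,h^{-3/2}\sqrt N\sum_{j\ge0}2^{j/2}e_{2^jN}(\mu).
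$$
Jensen's inequality gives $\mathbb E\langle\zeta,F\rangle^2\le Ce^{C\vartheta^2}$, which is polynomial in $N$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathbb E\langle\zeta,F\rangle$. Taking expectations,
$$
c\vartheta\le C\sqrt{c_1}\,\vartheta+Ch^{-3/2}\sqrt N\sum_{j\ge0}2^{j/2}e_{2^jN}(\mu)+o(1).
$$
Fix $c_1$ small enough to absorb the first term on the right. Since $s=3/k$ and $\beta=1$, for large $N$ we obtain
$$
\sum_{j\ge0}2^{j/2}e_{2^jN}(\mu)\ge c\psi(N).
$$
By part (a) and (6), the terms with $j\ge j_0$ sum to at most $C2^{-j_0s/4}\psi(N)$. This is less than half the lower bound for a large fixed $j_0$. The remaining terms sum to at most $Ce_N(\mu)$, so $e_N(\mu)\ge c\psi(N)$. ∎

## Appendix C: Proofs for Section 4

**Proof of Theorem 3.** Condition on inputs for which the conclusion of Lemma 3 holds.

*Step 1: the noise.* We show that, with probability at least $1-Cn^{-8}$,
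$$
|\langle\varepsilon,f\rangle_n|\le C\sqrt{\rho_n}\,\|f\|_n+C\rho_n\|f\|_{\mathcal V}\quad\text{for all }f. \tag{14}
$$
By homogeneity, assume $\|f\|_{\mathcal V}=1$. Let $N=\lceil n\rho_n\rceil$ and $N_j=2^jN$. Let $J$ be the least integer with $2^{Js/4}\ge\sqrt{\log n}$.

The number $2^J$ is polylogarithmic in $n$, whereas $n\rho_n$ grows polynomially. Hence (6) gives $\eta\le C\psi(N_j)$ for $j\le J$. By Lemma 3, (7) and (6), for $j\le J$,
$$
e_{N_j}(\mu_n)\le C\psi(N_j),\qquad \sqrt{N_j/n}\,\psi(N_j)\le C2^{-js/4}\rho_n. \tag{15}
$$
Let $\pi_jf\in\mathcal K$ be a nearest point in the corresponding net. Lemma 2 gives
$$
|\langle\varepsilon,\pi_Jf\rangle_n|\le C\sqrt{\rho_n}\,\|f\|_n+C\rho_n.
$$

The remainder $f_0=f-\pi_Jf$ belongs to $2\mathcal K$ and has $\|f_0\|_n\le C\psi(N_J)$. View functions as vectors in $\mathbb R^n$, and let $P$ project onto the subspace of Lemma 1 for $\mu_n$ and $N_J$. A chi-square tail bound and (15) give
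$$
|\langle\varepsilon,Pf_0\rangle_n|\le\|P\varepsilon\|_n\|f_0\|_n\le C\sqrt{N_J/n}\,\psi(N_J)\le C\rho_n.
$$
Each $\phi_w-P\phi_w$ has empirical norm at most $C\sqrt{N_J}\psi(N_J)$. Take a union bound over an $n^{-1}$-net of $\mathbb S^d$, and use $\|\varepsilon\|_n\le2\sigma_\varepsilon$ for the discretization error. This yields
$$
\sup_{w\in\mathbb S^d}|\langle\varepsilon,\phi_w-P\phi_w\rangle_n|\le C\sqrt{\frac{N_J\log n}{n}}\,\psi(N_J)+\frac Cn\le C\rho_n,
$$
by (15) and the choice of $J$. By convexity, $|\langle\varepsilon,f_0-Pf_0\rangle_n|\le C\rho_n$. The exceptional events have total probability at most $Cn^{-8}$, so (14) holds.

*Step 2: the penalized estimator.* Let $g^*$ be the approximation to $f^*$ from Theorem 1. Lemma 3 gives $\|g^*-f^*\|_n^2\le C\Delta$. Comparing the objective (8) at $\hat g$ and $g^*$,
$$
\tfrac12\|\hat g-f^*\|_n^2+\lambda\nu(\hat\theta)\le\tfrac12\|g^*-f^*\|_n^2+\lambda M+\langle\varepsilon,\hat g-g^*\rangle_n.
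$$
By (14), the last term is at most
$$
\tfrac14\|\hat g-f^*\|_n^2+C\Delta+C\rho_n\nu(\hat\theta).
$$
If $C_0\ge1$ is large enough, it follows that
$$
\tfrac14\|\hat g-f^*\|_n^2+\tfrac12\lambda\nu(\hat\theta)\le C\lambda.
$$
Thus $\nu(\hat\theta)\le C$, and Lemma 3 gives $\|\hat g-f^*\|_\mu^2\le C(\lambda+\eta^2)\le C\lambda$.

For the expectation, comparison with the zero network always gives $\nu(\hat\theta)\le\|y\|_n^2/(2\lambda)\le n\|y\|_n^2$. Hence $\mathbb E\|\hat g-f^*\|_\mu^4\le Cn^4$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cn^{-2}\le C\lambda$.

*Step 3: validation.* We may assume that $n$ is large. The grid then contains a value $\lambda\asymp\Delta$ to which Step 2 applies on the first half of the sample. With probability at least $1-Cn^{-8}$, its fit $g_0$ is retained and satisfies $\|g_0-f^*\|_\mu^2\le C\Delta$.

Use the subscript $*$ for empirical quantities on the second half. A Gaussian union bound over the $O(\log n)$ candidates gives, with probability at least $1-Cn^{-8}$,
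$$
\|\tilde g-f^*\|_*^2-\|g_0-f^*\|_*^2\le2\langle\varepsilon,\tilde g-g_0\rangle_*\le C\sqrt{\log n/n}\,\|\tilde g-g_0\|_*.
$$
Therefore $\|\tilde g-f^*\|_*^2\le C\|g_0-f^*\|_*^2+C\log n/n$. Applying Lemma 3 to the second half gives
$$
\|\tilde g-f^*\|_\mu^2\le C\Delta+C\eta^2\log^2n\le C\Delta.
$$
The loss is always at most $C\log^2n$, so the bound also holds in expectation. ∎

The last two proofs use the relation between local and global entropy (Yang and Barron, 1999) and the following form of Fano's inequality. If $\mathcal K$ contains $L\ge2$ functions whose pairwise $L_2(\mu)$-distances lie in $[\epsilon,\epsilon']$, then
$$
R_n(\mu)\ge\frac{M^2\epsilon^2}{4}\Bigl(1-\frac{nM^2\epsilon'^2/(2\sigma_\varepsilon^2)+\log2}{\log L}\Bigr). \tag{16}
$$

**Proof of Theorem 5.** Given $N$, Theorem 2 supplies a design $\mu$ with $e_{2N}(\mu)\ge c\psi(N)$ and $e_N(\mu)\le C\psi(N)$. For $\gamma\ge3/2$, this design is uniform on the sphere. Put $\epsilon=c\psi(N)/2$.

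A maximal $\epsilon$-separated subset of $\mathcal K$ has more than $2^{2N}$ elements. At least $2^N$ of them lie in a single ball of radius $C\psi(N)$. Take $N=\lceil C_1n\rho_n\rceil$ with $C_1$ large. By (6), the parenthesis in (16) is at least $1/2$, so $R_n(\mu)\ge c\rho_n$.

For the second claim, use the same construction with $N=\lceil C_1m\log^2(em)\rceil$. Suppose that every member of $M\mathcal K$ is within $M\epsilon/4$ of a network of width $m$. Clipping these networks to $[-\sqrt2M,\sqrt2M]$ does not increase their errors. We obtain $2^N$ clipped networks that are $(M\epsilon/2)$-separated in $L_2(\mu)$, and hence $c\epsilon^2$-separated in $L_1(\mu)$.

Networks of width $m$ have pseudodimension at most $Cm\log(em)$ (Bartlett et al., 2019), and clipping does not increase it. Haussler's theorem gives $N\le Cm\log(em)\log(eN)$, which is false for large $C_1$. ∎

**Proof of Theorem 6.** Put $s=(2r-1)/(1-r)$ and $\beta=b/(1-r)$, so that $\rho_n=n^{-r}\log^bn$. By assumption, $R_n(\mu)\le B_0\rho_n$ for all $n\ge3$. Constants in this proof may depend on $B_0$.

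Let $\epsilon_n=C_1\sqrt{\rho_n}$, where $M^2C_1^2>8B_0$ and $\epsilon_4\ge\sqrt2$. Let $n\ge8$ be a power of two. By (16), any $\epsilon_n$-separated subset of $\mathcal K$ inside a ball of radius $\epsilon_{n/2}$ has log-cardinality at most $Cn\rho_n$. Otherwise we would have $R_n(\mu)\ge M^2\epsilon_n^2/8>B_0\rho_n$.

With $H$ the log-covering number of $\mathcal K$, this gives $H(\epsilon_n)\le H(\epsilon_{n/2})+Cn\rho_n$. Since $H(\epsilon_4)=0$, summation yields $H(\epsilon_n)\le Cn\rho_n$. By (6), condition (7) holds.

Finally, $m\ge n\rho_n$ implies $\psi(m)^2\le C\rho_n$, and Theorem 3 completes the proof. ∎
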